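# On the Dependence of the Optimal Dividend Barrier on Claim Frequency for Risk Models with Surplus-Dependent Premiums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the capital retained by a dividend-maximizing insurer changes as claims become more frequent. Claims form a compound Poisson process with intensity $\lambda$, the discount rate is $q>0$, and the premium rate is a positive continuous function $p$ of the surplus with $p(x)-qx\to-\infty$. For exponential claims we prove that the highest optimal barrier is a single-peaked (quasi-concave) function of $\lambda$. This holds for every such premium and every integrable ruin penalty, whether or not a single barrier is optimal. No other continuous claim law with finite mean has this property: for each of them it fails with some non-increasing premium. For Pareto claims of index greater than 3 and small $q$, it fails even with a constant premium. For exponential claims without penalty, and under a shape condition on the premium, we also show that the best single barrier is single-peaked in the mean claim size.

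**Keywords:** optimal dividends ⋆ surplus-dependent premium ⋆ band strategy ⋆ comparative statics ⋆ exponential distribution ⋆ HJB equation

**Mathematics Subject Classification:** 93E20, 91G05, 60J25, 62E10

## 1 Introduction

In the dividend problem of De Finetti [1], an insurer distributes its surplus so as to maximize the expected discounted payments before ruin. For compound Poisson claims, Gerber [2] showed that a band strategy is optimal, and that one barrier suffices for exponential claims. Azcue and Muler [3] gave an example needing more than one barrier. Avram et al. [4, 5], Loeffen [6] and Loeffen and Renaud [7] found conditions for the optimality of one barrier in Lévy models. Albrecher and Thonhauser [8] added interest on the surplus. Feng et al. [9] and Marciniak and Palmowski [10] allowed a general surplus-dependent premium, the latter with a penalty at ruin. In a renewal model, Miao [11] recently characterized the exponential law, among laws with continuous non-decreasing hazard rate, by the optimality of barriers.

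These results concern the form of the optimal strategy for given parameters. Our starting point is the numerical section of [10], where the barrier is tabulated for exponential claims with a linear and with a rational premium. One premium increases and the other decreases. Yet in both cases the barrier first rises and then falls as the claim intensity grows, and it does the same as the mean claim grows. The authors remark on the similarity of the two examples, but do not pursue it.

A rise and a fall are easy to motivate. More claims call for a larger buffer, but they also make the business less worth protecting. Non-monotone cash targets are known in Brownian models; see Décamps and Villeneuve [12]. This reasoning does not say how often the balance can tip. We therefore ask: *does the barrier have a single peak in the claim intensity, whatever the premium function?*

In this paper, we show that, among continuous claim laws with finite mean, the answer is yes exactly for the exponential ones. We assume only that the premium is positive and continuous and satisfies the growth condition (1) below. Several bands may then be needed, and the result concerns the highest barrier. For the lowest barrier it is false. The proof uses no formula for the value function. Instead, it combines the value functions for two intensities into a supersolution of the Hamilton–Jacobi–Bellman (HJB) equation for an intermediate intensity. We have not found the question treated in the literature.

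Section 2 describes the model and Section 3 defines the highest barrier. The results are stated in Section 4 and applied to examples in Section 5. Section 6 contains the proofs and Section 7 some closing remarks.

## 2 The Model

Let $N$ be a Poisson process with intensity $\lambda>0$. Let $C,C_1,C_2,\dots$ be i.i.d. positive claims, independent of $N$, with finite mean and continuous distribution function $F$. We write
$$\bar F=1-F,\qquad I(x)=\int_0^x\bar F(y)\,dy.$$
The discount rate is $q>0$. Throughout, the premium $p:[0,\infty)\to(0,\infty)$ is continuous and
$$h(x):=p(x)-qx\longrightarrow-\infty\qquad\text{as }x\to\infty. \tag{1}$$
This covers all bounded premiums, and interest at any rate below $q$. We assume neither monotonicity of $p$ nor a net profit condition.

A strategy with initial capital $x\ge0$ is an adapted càdlàg pair $(X,L)$, with $L$ non-decreasing and $L_{0-}=0$, such that
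$$X_t=x+\int_0^tp(X_s)\,ds-\sum_{k=1}^{N(t)}C_k-L_t$$
up to the ruin time $T=\inf\{t:X_t<0\}$. Ruin must be caused by a claim, and no dividend is paid at $T$. For a Borel penalty $w\le0$, the value function is
$$v(x)=\sup\mathbb E_x\Big[\int_{[0,T)}e^{-qt}\,dL_t+e^{-qT}w(X_T)\mathbb I_{\{T<\infty\}}\Big].$$

We consider a non-zero penalty only for exponential claims, $\bar F(x)=e^{-\mu x}$, and then require
$$K:=-\mathbb E\,w(-C)<\infty.$$
By the compensation formula, the expected penalty term equals $-K\lambda\,\mathbb E_x\int_0^Te^{-qt-\mu X_t}\,dt$. It thus depends on $w$ only through $K$, and $K$ does not depend on $\lambda$. We may therefore take $w\equiv-K$ throughout.

## 3 Preliminaries

Extend every locally Lipschitz function $m$ on $[0,\infty)$ by $m=-K$ on $(-\infty,0)$, and put
$$
\begin{aligned}
\mathcal Pm(x)&:=(\lambda+q)m(x)-\lambda\,\mathbb E\,m(x-C)\\
&=qm(x)+\lambda(m(0)+K)\bar F(x)+\lambda\int_0^xm'(y)\bar F(x-y)\,dy .
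\end{aligned}\tag{2}
$$
This is a continuous function of $x\ge0$. We call $m$ a *supersolution* of the HJB equation if
$$m'\ge1\quad\text{and}\quad pm'\le\mathcal Pm\qquad\text{a.e. on }(0,\infty).$$
The next lemma is of a standard type; compare [3, 5, 10]. We include a proof because our premium is merely continuous.

**Lemma 3.1.** *The value function is the smallest supersolution.*

Our main object is the *top barrier*
$$b:=\min\{a\ge0:\ v(x)-x\text{ is constant on }[a,\infty)\}.$$

**Lemma 3.2.** *The level $b$ is finite and $\mathcal Pv(b)=p(b)$.*

Thus it is optimal to pay out at once any excess over $b$, and then to pay out the premium until the next claim. In other words, $b$ is the capital kept by an insurer with ample funds.

**Lemma 3.3.** *We have $b=0$ if and only if, for all $x\ge0$,*
$$p(x)\le P(x,\lambda):=p(0)+qx+\lambda I(x)-\frac{\lambda}{\lambda+q}\,(p(0)+qK)\,F(x). \tag{3}$$

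For $w\equiv0$, let $W$ be the scale function, defined by $pW'=\mathcal PW$ and $W(0)=1$. Equivalently,
$$p(x)W'(x)=k(x)+\int_0^xk(x-y)W'(y)\,dy,\qquad k:=q+\lambda\bar F. \tag{4}$$
In particular $W'>0$ and $qW\le pW'\le(\lambda+q)W$. The strategy with a single barrier at $a$ has value $W(x)/W'(a)$ for $x\le a$; see [9, 10]. The *best single barrier* $a^*$ is the largest global minimizer of $W'$. This is the quantity tabulated in [10].

## 4 Main Results

We call a function $\varphi$ on $(0,\infty)$ *single-peaked* if
$$\varphi(t_2)\ge\min\{\varphi(t_1),\varphi(t_3)\}\qquad\text{whenever }t_1<t_2<t_3.$$
Equivalently, $\varphi$ never rises after it has fallen. Monotone functions are included.

**Theorem 4.1.** *Let the claims be exponential. For every positive continuous premium satisfying (1), and every penalty with $K<\infty$, the top barrier is single-peaked in the claim intensity:*
$$b(\lambda_2)\ge\min\{b(\lambda_1),b(\lambda_3)\}\qquad\text{for }0<\lambda_1<\lambda_2<\lambda_3. \tag{5}$$
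*If $p$ is differentiable on $[0,\infty)$, then (5) is strict whenever $b(\lambda_2)>0$, and $b(\lambda)=0$ for all large $\lambda$.*

The next theorem shows that this property characterizes the exponential law. It does so even if we admit only monotone premiums with a positive safety loading.

**Theorem 4.2.** *Let $F$ be continuous, with finite mean, and not exponential. Let $q>0$ and $w\equiv0$. Take $n=2$, or any $n\ge2$ if the support of $F$ is an interval. Then there are a continuous non-increasing premium $p$ and intensities $\lambda_1<\dots<\lambda_{2n-1}$, with $\inf p>\lambda_{2n-1}\mathbb EC$, such that*
$$b(\lambda_j)>0\ \text{ for odd }j,\qquad b(\lambda_j)=0\ \text{ for even }j.$$

The premium in Theorem 4.2 is tailored to the claim law. With heavy tails, a second peak can already occur in the Cramér–Lundberg model.

**Theorem 4.3.** *Let $p\equiv1$, $w\equiv0$ and $\bar F(x)=(1+x)^{-\alpha}$ with $\alpha>1$. Write $b_q(\rho)$ for the top barrier as a function of the loss ratio $\rho=\lambda\,\mathbb EC$. For fixed $\rho\in(0,1)$,*
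$$b_q(\rho)\sim\Big(\frac{\alpha(\alpha-1)\,\rho(1-\rho)}{q^2}\Big)^{1/(\alpha+1)}\qquad\text{as }q\downarrow0. \tag{6}$$
*If $\alpha>3$, then for all sufficiently small $q$,*
$$b_q(3/4)<\min\{b_q(1/2),\ b_q(1-\sqrt q)\},$$
*so the barrier is not single-peaked in $\lambda$.*

The two humps have different causes. The first, whose limiting profile (6) peaks at loss ratio $1/2$, reflects protection against one large claim. The second reflects protection against many ordinary claims when the business barely breaks even.

Finally, we vary the claim size.

**Theorem 4.4.** *Let the claims be exponential with mean $1/\mu$, and let $w\equiv0$. Suppose that $p\in C^2$ satisfies (1) and $p'<q$. Suppose also that either $p$ is concave or $q-p'$ is strictly log-convex. Then $a^*$ is single-peaked in $\mu$. Moreover, if $a^*>0$ or $p$ is concave, the barrier strategy at $a^*$ is optimal and $b=a^*$.*

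The optimality statement in Theorem 4.4 is essentially that of [9, Theorems 3.6 and 3.7]. The new part is the dependence on $\mu$.

## 5 Examples

In this section the claims are exponential with mean $1/\mu$.

### 5.1 Linear Premium

Let $p(x)=c+\epsilon x$ with $0\le\epsilon<q$. Since $I=F/\mu$ and $\sup_{x>0}F(x)/x=\mu$, Lemma 3.3 gives
$$b>0\iff\lambda\mu(c+qK)>(\lambda+q)(\lambda+q-\epsilon). \tag{7}$$
For $w\equiv0$ we have $b=a^*$, and this level is single-peaked in each of $\lambda$ and $\mu$.

Take $\mu=0.3$, $q=0.05$, $\epsilon=0.02$ and $c=1$. Then (7) holds exactly for $|\lambda-0.11|<\sqrt{0.0106}$. Tables 1 and 3 of [10] report the following values.

| $\lambda$ | 0.05 | 0.1 | 0.12 | 0.15 | 0.17 | 0.2 |
|---|---|---|---|---|---|---|
| $a^*$ | 4.84 | 5.33 | 5.03 | 4.08 | 3.1 | 1.07 |

By Theorem 4.1, the first three entries already confine the peak over all $\lambda>0$ to $[0.05,0.12]$.

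Unlike Theorem 4.1, single-peakedness in $\mu$ does not hold for all penalties. Let $w(x)=-x^2$, so that $K=2/\mu^2$, and take $c=q=\lambda=1$, $\epsilon=0$. By (7), $b=0$ exactly for $|\mu-2|\le\sqrt2$.

### 5.2 Rational Premium

Let $p(x)=c+1/(1+x)$ and $w\equiv0$. The function
$$-(\log(q-p'))'(x)=\frac{2}{(1+x)(1+q(1+x)^2)}$$
is strictly decreasing, so Theorem 4.4 applies. Hence $a^*$ is single-peaked in $\mu$. It equals $b$ whenever it is positive, and $b$ is single-peaked in $\lambda$. This accounts for the shapes seen in Tables 5 and 6 of [10].

### 5.3 A Premium with One Steep Rise

In Theorem 4.1 one cannot replace $b$ by $a^*$. Let $w\equiv0$, $\mu=q=1$ and $(\lambda_1,\lambda_2,\lambda_3)=(0.1,0.2,1)$.

For the constant premium $5$, (7) gives $a^*(\lambda_2)=0<a^*(\lambda_3)$. For this premium $W(x)\sim\text{const}\cdot e^{\Phi(\lambda)x}$, where $\Phi(\lambda)$ is the positive root of $5\theta-\lambda\theta/(1+\theta)=1$. This root increases strictly with $\lambda$, so we can fix $\phi\in(\Phi(\lambda_1),\Phi(\lambda_2))$.

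Now let $p=5$ on $[0,\ell]$, let $p=e^{\phi\ell}$ on $[\ell+1,\infty)$, and interpolate linearly. Let $\ell\to\infty$ and use $qW\le pW'\le(\lambda+q)W$. For $\lambda_1$ we get $W'(\ell+1)\to0$. For $\lambda_2$ and $\lambda_3$ we get $\inf_{x\ge\ell}W'(x)\to\infty$. For large $\ell$, therefore,
$$a^*(\lambda_1)>0,\qquad a^*(\lambda_2)=0,\qquad a^*(\lambda_3)>0.$$

## 6 Proofs

Write $\tau(x)=\int_0^xdy/p(y)$. By (1), $\tau(\infty)=\infty$. The path without claims or dividends is $r^x_t=\tau^{-1}(\tau(x)+t)$. Under every strategy $d\tau(X_t)\le dt$ before ruin, so $X_t\le r_t^x$.

### 6.1 Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* Let $m$ be a supersolution. The function $m_\varepsilon(x)=\varepsilon^{-1}\int_0^\varepsilon m(x+y)\,dy$ is $C^1$ on $[0,\infty)$, and
$$1\le m_\varepsilon'(x)\le\max_{[x,x+\varepsilon]}\mathcal Pm/p.$$
Apply the chain rule to $m_\varepsilon(X)$ and let $\varepsilon\downarrow0$. Apart from the jumps caused by claims, we obtain $dm(X_t)+dL_t\le\mathcal Pm(X_t)\,dt$.

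The jumps of $m(X)$ caused by claims are bounded on bounded time intervals, and their compensator is $(qm-\mathcal Pm)(X_t)\,dt$. Hence
$$\mathbb E_x\Big[e^{-q(t\wedge T)}m(X_{t\wedge T})+\int_{[0,t\wedge T]}e^{-qs}\,dL_s\Big]\le m(x).$$
Since $m$ is bounded below, letting $t\to\infty$ gives $v\le m$. By (1) and (2), $x+A$ is a supersolution for large $A$. Thus $-K\le v(x)\le x+A$.

It remains to show that $v$ is a supersolution. An immediate payment gives $v(x)-v(y)\ge x-y$ for $x\ge y\ge0$. Paying nothing until time $t$ gives
$$v(x)\ge e^{-(\lambda+q)t}v(r_t^x)-K(1-e^{-\lambda t}).$$
These two bounds show that $v$ is locally Lipschitz.

Now pay nothing until time $t$ or the first claim, whichever comes first. If the company is solvent then, pay down to the nearest point of a fine grid and follow a nearly optimal strategy from there. Refining the grid yields
$$v(x)\ge e^{-(\lambda+q)t}v(r_t^x)+\lambda\int_0^te^{-(\lambda+q)s}\,\mathbb E\,v(r_s^x-C)\,ds.$$
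Differentiation at $t=0$ gives $pv'\le\mathcal Pv$ wherever $v'$ exists. ∎

*Proof of Lemma 3.2.* Choose $x_0$ with $h\le-qK$ on $[x_0,\infty)$. Let $m=v$ on $[0,x_0]$, and continue $m$ with slope 1. By (2), $\mathcal Pm(x)\ge q(x-K)\ge p(x)$ for $x\ge x_0$. So $m$ is a supersolution with $m\le v$. Hence $m=v$ and $b\le x_0$.

By continuity, $\mathcal Pv\ge p$ everywhere. Suppose that $\mathcal Pv(b)>p(b)$. Then $\mathcal Pv>p$ on some interval $J=[(b-\varepsilon)^+,b+\varepsilon]$, where we take $\varepsilon<b$ if $b>0$. For $\eta>0$ put
$$m(x)=\min\{v(x),\ v(b+\varepsilon)+(1+\eta)(x-b-\varepsilon)\}\quad\text{on }J,$$
and $m=v$ elsewhere. Then $0\le v-m\le2\eta\varepsilon$ and $m(b)<v(b)$.

If $b>0$, the minimality of $b$ gives $m(b-\varepsilon)=v(b-\varepsilon)$ for small $\eta$. So in all cases $m$ is locally Lipschitz and $m'\ge1$. Almost everywhere on $\{m=v\}$ we have $m'=v'$ and $\mathcal Pm\ge\mathcal Pv$. On $\{m<v\}$, for small $\eta$,
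$$\mathcal Pm\ge\mathcal Pv-2(\lambda+q)\eta\varepsilon\ge(1+\eta)p=pm'.$$
Thus $m$ is a supersolution, contradicting Lemma 3.1. ∎

*Proof of Lemma 3.3.* The barrier strategy at zero has value
$$m_0(x)=x+\frac{p(0)-\lambda K}{\lambda+q},$$
and $\mathcal Pm_0=P(\cdot,\lambda)$ by (2). If (3) holds, then $m_0$ is a supersolution, so $v=m_0$ and $b=0$. Conversely, if $b=0$, the identity $\mathcal Pv(0)=p(0)$ forces $v=m_0$. Then (3) is the inequality $p\le\mathcal Pv$. ∎

### 6.2 Proof of Theorem 4.1

We study the auxiliary function
$$G(\lambda):=\frac\lambda\mu+q\lim_{x\to\infty}(v_\lambda(x)-x),$$
where $v_\lambda$ is the value function for intensity $\lambda$.

**Step 1: a change of unknown.** Let $\mathcal Y$ be the set of locally Lipschitz functions $Y$ on $[0,\infty)$ for which $e^{\mu x}Y(x)$ is non-decreasing and eventually constant. This set is convex and closed under pointwise minima. For $Y\in\mathcal Y$ put $DY=Y'+\mu Y\ge0$ and
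$$\mathcal LY(x):=p(x)DY(x)+q\int_x^\infty DY=p(x)DY(x)-qY(x)+q\mu\int_x^\infty Y. \tag{8}$$
The operator $\mathcal L$ is linear, does not involve $\lambda$, and satisfies $\mathcal LY\ge0$ on $\mathcal Y$. Relations involving derivatives are understood a.e.

Fix $\lambda$. Let $m$ be locally Lipschitz, with $m'\ge1$ and with $m'=1$ eventually. Associate with it
$$Y(x)=\lambda\Big(m(x)-\mathbb E\,m(x-C)-\frac1\mu\Big),\qquad g_m=\frac\lambda\mu+q\lim_{x\to\infty}(m(x)-x).$$
For exponential claims, the derivative of $\mathbb E\,m(x-C)$ is $\mu(m(x)-\mathbb E\,m(x-C))$. Therefore
$$DY=\lambda(m'-1),\qquad Y(0)=\lambda(m(0)+K-1/\mu). \tag{9}$$
By (9), the map $m\mapsto Y$ is a bijection onto $\mathcal Y$. From $\mathcal Pm=qm+Y+\lambda/\mu$ we get
$$\mathcal Pm-pm'=Y+g_m-h-\lambda^{-1}\mathcal LY. \tag{10}$$
Integrating the first equation in (9) and using the second gives
$$q\mu\int_0^\infty Y=\beta(\lambda,g_m),\qquad\text{where }\ \beta(\lambda,g):=\lambda\Big(g+qK-\frac{\lambda+q}{\mu}\Big). \tag{11}$$
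The function $\beta$ is strictly concave in $\lambda$ and strictly increasing in $g$.

**Step 2: $G(\lambda_2)<g:=\max\{G(\lambda_1),G(\lambda_3)\}$.** For $i=1,3$, let $Y_i$ correspond to $v_{\lambda_i}$ at intensity $\lambda_i$. By Lemma 3.1, (10) and (11),
$$0\le\mathcal LY_i\le\lambda_i(Y_i+g-h),\qquad q\mu\int_0^\infty Y_i\le\beta(\lambda_i,g). \tag{12}$$
In particular $Y_1+g-h\ge0$. Hence both functions satisfy $\mathcal LY_i\le\lambda_3(Y_i+g-h)$.

Put $Z=\min\{Y_1,Y_3\}\in\mathcal Y$. Almost everywhere on $\{Z=Y_i\}$ we have $DZ=DY_i$, so $\mathcal LZ\le\mathcal LY_i$ there by the last expression in (8). It follows that
$$\mathcal LZ\le\lambda_3(Z+g-h).$$
Write $\lambda_2=\theta\lambda_1+(1-\theta)\lambda_3$, and set $Y=\theta Y_1+(1-\theta)Z$. Because $Y_1\ge Z$,
$$
\begin{aligned}
\mathcal LY&\le\theta\lambda_1(Y_1+g-h)+(1-\theta)\lambda_3(Z+g-h)\\
&=\lambda_2(Y+g-h)-\theta(1-\theta)(\lambda_3-\lambda_1)(Y_1-Z)\\
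&\le\lambda_2(Y+g-h).
\end{aligned}\tag{13}
$$
Because $Z\le Y_3$, (12) also gives
$$q\mu\int_0^\infty Y\le\theta\beta(\lambda_1,g)+(1-\theta)\beta(\lambda_3,g)<\beta(\lambda_2,g). \tag{14}$$

Now work at intensity $\lambda_2$, and let $m$ correspond to $Y$. By (11) and (14), $g_m<g$. By (10) and (13),
$$\mathcal Pm-pm'\ge-(g-g_m).$$
For large $x$ we have $\mathcal LY=0$, while $Y\to0$ and $h\to-\infty$. So (10) also shows that $\mathcal Pm-pm'\ge0$ beyond some level $x_1$.

Adding a constant $s\ge0$ to $m$ on $[0,\infty)$ adds $s(q+\lambda_2e^{-\mu x})$ to $\mathcal Pm(x)$. Hence $m+s$ is a supersolution for
$$s=\frac{g-g_m}{q+\lambda_2e^{-\mu x_1}}.$$
Lemma 3.1 gives $v_{\lambda_2}\le m+s$. Therefore $G(\lambda_2)\le g_m+qs<g$.

**Step 3: $G(\lambda)<G(\tilde\lambda)$ implies $b(\lambda)\ge b(\tilde\lambda)$.** Let $Y$ correspond to $v_\lambda$, and let $\kappa(\lambda)$ be the final value of $e^{\mu x}Y(x)$. For all $x\ge0$,
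$$h(x)\le\mathcal Pv_\lambda(x)-qx=q(v_\lambda(x)-x)+\frac\lambda\mu+Y(x)\le G(\lambda)+\kappa(\lambda)e^{-\mu x}. \tag{15}$$
By Lemma 3.2, equality holds throughout at $x=b(\lambda)$. The same is true for $\tilde\lambda$. So the function
$$\Delta(x)=G(\lambda)-G(\tilde\lambda)+(\kappa(\lambda)-\kappa(\tilde\lambda))e^{-\mu x}$$
satisfies $\Delta(b(\lambda))\le0\le\Delta(b(\tilde\lambda))$. Since $G(\lambda)<G(\tilde\lambda)$, the second inequality forces $\kappa(\lambda)>\kappa(\tilde\lambda)$. Thus $\Delta$ is strictly decreasing, and $b(\lambda)\ge b(\tilde\lambda)$.

**Step 4: conclusion.** By Step 2, $G(\lambda_2)<G(\lambda_i)$ for some $i\in\{1,3\}$. By Step 3, $b(\lambda_2)\ge b(\lambda_i)$. This proves (5).

Suppose now that $p$ is differentiable. If $b(\lambda)>0$, the contact in (15) is tangential, so
$$G(\lambda)=h(b(\lambda))+h'(b(\lambda))/\mu.$$
Hence $b(\lambda_2)=b(\lambda_i)>0$ is impossible, which gives strictness. Finally, since $I=F/\mu$, condition (3) reads
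$$\sup_{x>0}\frac{h(x)-h(0)}{1-e^{-\mu x}}\le\frac\lambda\mu-\frac{\lambda(p(0)+qK)}{\lambda+q}.$$
The left side is finite, so this holds for all large $\lambda$. ∎

### 6.3 Proof of Theorem 4.2

**Step 1: choice of quantiles.** For $x>0$ and $0<u<1$, put
$$H(x)=F(x)/I(x),\qquad\xi(u)=\min\{x:F(x)=u\}.$$
Let $\mathcal H\subset(0,\infty)$ be the set of values $H(\xi(u))$ at continuity points $u$ of $\xi$.

Suppose that $\mathcal H=\{\mu\}$. Then $I(\xi(u))=u/\mu$ on a dense set, and hence, by monotonicity, for all $u$. As $I$ is continuous and strictly increasing on $\{F<1\}$, the function $\xi$ is continuous and $\xi(0+)=0$. So $F=\mu I$ on $(0,\xi(1-))$. This gives $F(x)=1-e^{-\mu x}$ there, and then $\xi(1-)=\infty$, contrary to our assumption.

Thus $\mathcal H$ has at least two points. If the support of $F$ is an interval, then $\xi$ is continuous and $\mathcal H$ is a non-degenerate interval. We can therefore choose continuity points $u_1,\dots,u_n$ and numbers $s_1<\dots<s_{2n-1}$ with
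$$s_{2i-1}=\sqrt{qH(\xi(u_i))},\qquad(s_{2n-1}-s_2)\,\mathbb EC<q/s_{2n-1}. \tag{16}$$
For $n=2$, take $s_2$ close to $s_3$. In the interval case, take all the $s_j$ close together.

**Step 2: choice of intensities.** Consider the function $P$ in (3) with $K=0$ and $p(0)=c$, where $c$ will be large. Minimizing over $\lambda$ gives
$$p^*(x):=\inf_{\lambda>0}P(x,\lambda)=c+qx-\Big[\big(\sqrt{cF(x)}-\sqrt{qI(x)}\,\big)^+\Big]^2.$$
If $cH(x)>q$, the unique minimizer is $\lambda=\sqrt{cqH(x)}-q$.

As $c\to\infty$, $p^*/c\to\bar F$ locally uniformly. Let $x_i$ be the first point at which $p^*$ equals $c(1-u_i)$. The function $F-u_i$ is negative to the left of $\xi(u_i)$ and positive to its right. So $x_i$ exists for large $c$, and $x_i\to\xi(u_i)$. Set
$$\lambda_{2i-1}=\sqrt{cqH(x_i)}-q,\qquad\lambda_j=s_j\sqrt c\quad\text{for even }j.$$
Then $\lambda_j\sim s_j\sqrt c$ for every $j$. For large $c$ these intensities are positive and increasing in $j$.

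**Step 3: the premium.** Define
$$p(x)=\min\{P(y,\lambda_j):\ 0\le y\le x,\ j\text{ even}\}.$$
This function is continuous and non-increasing, with $p(0)=c$. To bound it below, write
$$P(y,\lambda)=qy+\frac{cq}{\lambda+q}+\frac{c\lambda}{\lambda+q}\bar F(y)+\lambda I(y).$$
Where $\bar F(y)\ge c^{-1/4}$, the third term at $\lambda=\lambda_j$ is of order at least $c^{3/4}$. Elsewhere,
$$\mathbb EC-I(y)\le\int_0^\infty\min\{\bar F(z),c^{-1/4}\}\,dz\longrightarrow0.$$
Hence, by (16),
$$\liminf_{c\to\infty}\frac{\inf p}{\sqrt c}\ge\min_{j\text{ even}}\Big(\frac q{s_j}+s_j\,\mathbb EC\Big)>s_{2n-1}\,\mathbb EC.$$
So $\inf p>\lambda_{2n-1}\mathbb EC$ for large $c$.

For even $j$ we have $p\le P(\cdot,\lambda_j)$, so $b(\lambda_j)=0$ by Lemma 3.3.

For even $j$ and all $y\le x_i$ we also have $P(y,\lambda_j)>p^*(x_i)$. For $y<x_i$ this follows from the definition of $x_i$, and for $y=x_i$ from uniqueness of the minimizer. By compactness,
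$$p(x_i)>p^*(x_i)=P(x_i,\lambda_{2i-1}).$$
Lemma 3.3 now gives $b(\lambda_{2i-1})>0$. ∎

### 6.4 Proof of Theorem 4.3

We use three known facts.

* Put $\psi(\theta)=\theta-\lambda(1-\mathbb Ee^{-\theta C})$, and let $\Phi$ be the positive root of $\psi=q$. Then $W$ has Laplace transform $1/(\psi(\theta)-q)$ for $\theta>\Phi$; see [4].
* If the claim density $f$ is completely monotone, as it is here, then $W'$ is strictly convex and the barrier strategy at $a^*$ is optimal [6, Theorem 3]. Thus $b$ is the unique minimizer of $W'$.
* For $\rho<1$, the function $U_\lambda=\sum_{n\ge1}(\lambda\bar F)^{*n}$ satisfies $U_\lambda(x)\sim\lambda\bar F(x)/(1-\rho)^2$ as $x\to\infty$. This is the theorem on geometric sums with a subexponential density [13, Chapter 4], applied to the Pareto density $\bar F/\mathbb EC$.

Fix $\rho<1$, so that $\Phi\sim q/(1-\rho)$ as $q\downarrow0$. Put
$$k_q(x)=\lambda\int_0^\infty e^{-\Phi z}f(x+z)\,dz,\qquad u=\sum_{n\ge1}k_q^{*n}.$$
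The Laplace transform $\hat k_q$ satisfies $\psi(\theta)-q=(\theta-\Phi)(1-\hat k_q(\theta))$. Therefore
$$W(x)=e^{\Phi x}+\int_0^xe^{\Phi(x-z)}u(z)\,dz,\qquad W'=\Phi W+u.$$
Let $s=q^{-2/(\alpha+1)}$, so that $\Phi s\to0$. We have
$$1\ge\frac{k_q(x)}{\lambda\bar F(x)}=\mathbb E\big[e^{-\Phi(C-x)}\mid C>x\big]\ge1-\frac{\Phi(1+x)}{\alpha-1}.$$
So for any $M$ and any $\lambda'<\lambda$, we have $U_{\lambda'}\le u\le U_\lambda$ on $[0,Ms]$ once $q$ is small. Also $\int_0^\infty U_\lambda=\rho/(1-\rho)$. Letting $\lambda'\uparrow\lambda$, we obtain, locally uniformly in $y>0$,
$$s^\alpha u(sy)\to\frac{\lambda y^{-\alpha}}{(1-\rho)^2},\qquad W(sy)\to\frac1{1-\rho}.$$
Since $q^2s^{\alpha+1}=1$, it follows that
$$
\begin{aligned}
s^\alpha\big(W'(sy)-W'(s)\big)&=s^\alpha\Phi\int_s^{sy}(\Phi W+u)+s^\alpha\big(u(sy)-u(s)\big)\\
&\longrightarrow\frac{y-1}{(1-\rho)^3}+\frac{\lambda(y^{-\alpha}-1)}{(1-\rho)^2}.
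\end{aligned}
$$
The functions on the left are convex in $y$. The limit has a unique minimizer, given by $y^{\alpha+1}=\alpha\lambda(1-\rho)$. Hence the minimizers converge. As $\lambda=(\alpha-1)\rho$, this proves (6).

Now let $\alpha>3$ and $\rho=1-\sqrt q$. We use the usual diffusion scaling; compare [14]. For $\theta>1$, the increasing function $y\mapsto\sqrt q\,W(y/\sqrt q)$ has Laplace transform
$$\frac q{\psi(\sqrt q\,\theta)-q}\longrightarrow\frac1{\sigma\theta^2+\theta-1},\qquad\sigma=\frac{\mathbb EC^2}{2\,\mathbb EC}.$$
By the continuity theorem for Laplace transforms, it converges pointwise on $(0,\infty)$ to the solution of
$$\sigma V''+V'=V,\qquad V(0)=0,\quad V'(0)=1/\sigma.$$
Since $V''(0)<0$, the function $V$ is not convex on $(0,\infty)$. But $W$ is convex on $[b,\infty)$. Hence
$$\liminf_{q\downarrow0}\sqrt q\,b_q(1-\sqrt q)>0.$$
As $\alpha>3$, (6) gives $b_q(3/4)=o(q^{-1/2})$. It also gives $b_q(3/4)<b_q(1/2)$ for small $q$. ∎

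### 6.5 Proof of Theorem 4.4

**Step 1: a formula for $W''$.** Put $\delta=\lambda+q$ and
$$A=qe^{\mu x-\delta\tau}W,\qquad B=e^{\mu x-\delta\tau}(pW'-qW),\qquad S=p^2e^{\mu x-\delta\tau}W''.$$
Equation (4) gives $(pW'-qW)'=\lambda W'-\mu(pW'-qW)$. Hence
$$A'=\mu A+\frac{qB-\lambda A}{p},\qquad B'=\frac{\lambda A-qB}{p},\qquad A(0)=q,\quad B(0)=\lambda,$$
and $S=(\delta-p')(A+B)-\mu pB$. The derivative of $\lambda(A+B)-\mu pB$ is $\mu(q-p')B$. Therefore
$$S(x)=\lambda(\delta-\mu p(0))+(q-p'(x))(A+B)(x)+\mu\int_0^x(q-p')B. \tag{17}$$
The pair $(\tilde A,\tilde B)=e^{\delta\tau}(A,B)$ solves
$$\tilde A'=\mu\tilde A+q(\tilde A+\tilde B)/p,\qquad\tilde B'=\lambda(\tilde A+\tilde B)/p.$$
Picard iteration shows that, for $x>0$, both $A(x)$ and $B(x)$ are entire power series in $\mu$ with positive coefficients. By (17), $S(x)$ is strictly convex in $\mu>0$.

**Step 2: the sign of $W''$.** Differentiating (17) gives $S'=\gamma(A+B)$, where
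$$\gamma=(q-p')(\mu-\nu),\qquad\nu=\frac{p''}{q-p'}.$$
By assumption, $\nu$ is either non-positive or strictly decreasing. It cannot stay at or above $\mu$, since $q-p'$ would then be integrable, contrary to (1). So there is $x_0=x_0(\mu)\ge0$ with $\gamma<0$ on $[0,x_0)$ and $\gamma>0$ on $(x_0,\infty)$. For concave $p$ we have $x_0=0$.

Thus $S$ strictly decreases up to $x_0$ and strictly increases afterwards. It is eventually positive. Otherwise $W$ would be concave on $[x_0,\infty)$, and $pW'\ge qW\ge q(x-x_0)W'$ would contradict (1). Hence $a^*$ is finite. If $a^*>0$, then $S(a^*)=0$ and $S$ is not positive throughout $[0,a^*)$. In that case
$$a^*>x_0,\qquad S<0\text{ on }[x_0,a^*),\qquad S>0\text{ on }(a^*,\infty). \tag{18}$$

**Step 3: optimality.** Suppose that $a^*>0$ or that $p$ is concave, so that $a^*\ge x_0$. Let $m$ be the value of the barrier strategy at $a^*$. Then $m'\ge1$, and $pm'=\mathcal Pm$ on $[0,a^*]$. On $[a^*,\infty)$, the function $z=\mathcal Pm-p$ satisfies
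$$z(a^*)=0,\qquad z'(a^*)=\frac{p(a^*)W''(a^*)}{W'(a^*)}\ge0,\qquad z''+\mu z'=\gamma\ge0.$$
So $z\ge0$, and $m=v$ by Lemma 3.1. If $a^*>0$, then $m'>1$ just below $a^*$ by (18). Thus $b=a^*$.

**Step 4: dependence on $\mu$.** Let $\mu_1<\mu_2<\mu_3$ and $a=\min\{a^*(\mu_1),a^*(\mu_3)\}$. We may assume that $a>0$.

By (4), $W'(x)$ is non-increasing in $\mu$, while $W'(0)$ does not depend on $\mu$. For $\mu\ge\mu_1$ we therefore have $W'(a^*(\mu_1))\le W'(0)$. So $a^*(\mu)>0$, and (18) holds for all these $\mu$.

If $\mu_2\le\nu(a)$, then $a\le x_0(\mu_2)<a^*(\mu_2)$, as required.

Otherwise put $\mu_0=\max\{\mu_1,\nu(a)\}<\mu_2$. We have $a\in[x_0(\mu),a^*(\mu)]$ for both $\mu=\mu_0$ and $\mu=\mu_3$; note that $a=x_0(\mu_0)$ if $\mu_0=\nu(a)$. By (18), $S(a)\le0$ for both values. Strict convexity gives $S(a)<0$ at $\mu_2$. By (18) again, $a<a^*(\mu_2)$. ∎

## 7 Conclusions

For exponential claims, the single peak in the claim intensity seen in [10] is not special to the premiums chosen there. The top barrier is single-peaked for every positive continuous premium satisfying (1) and every integrable penalty. Among continuous claim laws with finite mean, this characterizes the exponential law. The dependence on claim size is less robust, since a quadratic penalty can destroy its single-peakedness.

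Some questions remain open. We have not determined which claim laws give a single peak for all *constant* premiums. For Pareto claims of index greater than 3 and small discount rates we have found two humps, but we have not shown that there are exactly two. It would also be interesting to adapt the argument of Section 6.2 to diffusions with surplus-dependent drift.
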